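# Corrected scores for heteroscedastic measurement error with an arbitrary variance function and a piecewise smooth error density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded covariate is observed through replicates $W_j=X+\sigma(X)U_j$, where $U_j$ has a known, centered, piecewise smooth density with light tails. We ask how well a regression parameter can be estimated when nothing is known about $\sigma$ except two positive bounds. The answer depends on where the error density is singular. Let $a(u)-1$ be the order of its first derivative to jump at $u$, and let $\kappa$ be the smaller of $a(0)$ and $\min_{u\ne v}\{a(u)+a(v)\}$. With at least four replicates and finite $\kappa$, a regular estimating function of noninteger Hölder smoothness $s$ in the covariate yields the rate $n^{-\min(1,s/\kappa)/2}$. A factor $n^\varepsilon$ is lost if the origin is the only singular point. The variance function is never estimated. Under a positivity and tail condition, the exponent is optimal in the worst case over models and variance functions, for every fixed number of replicates. Under the same condition, if $\kappa=\infty$, as for centered exponential errors, some infinitely differentiable model admits no polynomial rate uniformly in $\sigma$. For two replicates with triangular errors, the smoothness needed for exact correction jumps from two to four derivatives when the ratio of the bounds on $\sigma$ passes two.

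*Keywords:* Corrected score; Heteroscedasticity; Measurement error; Minimax rate; Unbiased estimation

*AMS subject classifications:* 62G05, 62G20

## 1. Introduction

The precision of an assay or a questionnaire often varies with the quantity being measured. A common description is $W=X+\sigma(X)U$, in which the function $\sigma$ is unknown and is seldom of interest in itself.

Staudenmayer et al. [14] and Sarkar et al. [13] modeled the variance function by splines in a Bayesian analysis. Li et al. [8] considered a parametric regression with two replicates and a known density of $U$ of any form. They fitted $\sigma$ by B-splines and inserted the fit into a projected score. Their root-$n$ theory assumes a smooth $\sigma$ and imposes conditions on the solutions of integral equations. It does not show which features of the error density make the problem easy or hard.

Other work avoids a model for the variance. Stefanski [15] and Nakamura [11] replaced the error-free score by a conditionally unbiased estimator of it, called a corrected score. For normal replicates of unknown variance, Stefanski et al. [16] corrected entire functions, and McIntyre and Stefanski [9] applied this to density estimation. Tate [17] obtained unbiased estimators in special location and scale families, and Hong and Tamer [6] treated homoscedastic Laplace errors. These constructions use the particular form of the error law.

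When the errors have known laws and are independent of $X$, the difficulty is measured by the decay of their characteristic functions. See Fan [4], Delaigle and Meister [3], Belomestny and Goldenshluger [1] and, for parametric regression, Butucea and Taupin [2]. Recent work of Le et al. [7] and Nguyen and Nguyen [12] lets location and scale vary jointly, and concerns identifiability of the mixing law from one measurement.

In this article, we ask which functions of $X$ can be corrected for all variance functions at once, and what rates follow for the model of [8]. For piecewise smooth error densities and at least four replicates, we determine the worst-case exponent under the conditions of Section 4. The decay of the characteristic function does not determine it. Laplace errors cost two derivatives of the score. Centered asymmetric Laplace errors have the same decay, yet they rule out uniform polynomial rates in some infinitely differentiable model. Any two singular points, on the other hand, make exact correction possible. We know of no earlier classification of this kind.

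Section 2 introduces the model and the index $\kappa$, and Section 3 describes the estimator. Upper and lower bounds are in Section 4. Section 5 treats two replicates, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2. Notation and model setup

### 2.1. Model specification

We observe $n$ independent copies of $(Y,\mathbf W,\mathbf Z)$, where $\mathbf W=(W_1,\ldots,W_m)$ and
$$W_j=X+SU_j,\qquad (X,S)\in K=[0,1]\times[\sigma_-,\sigma_+]. \tag{1}$$
The bounds $0<\sigma_-<\sigma_+$ are known. The $U_j$ are independent copies of a variable $U$ with known density $f$, and they are independent of $(Y,X,\mathbf Z,S)$. The parameter $\boldsymbol\beta\in\mathbb R^p$ indexes the law of $Y$ given $(X,\mathbf Z)$.

The model of [8] has $S=\sigma(X)$. Our upper bounds allow any dependence between $S$ and $(Y,X,\mathbf Z)$. Our lower bounds hold within the model $S=\sigma(X)$.

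Write
$$L_{x,\sigma}(\mathbf w)=\prod_{j=1}^m\sigma^{-1}f\{(w_j-x)/\sigma\},\qquad \|h\|_K^2=\int h^2(\mathbf w)\sup_{(x,\sigma)\in K}L_{x,\sigma}(\mathbf w)\,d\mathbf w,$$
and let $\mathrm E_{x,\sigma}$ denote expectation under $L_{x,\sigma}$. Unless another domain is indicated, $H^k$ and $C^s$ are the $L^2$-Sobolev and Hölder spaces on $[0,1]$. The constants $C$ and $c$ may change between occurrences.

### 2.2. Identifiability considerations

We use a version of the moment recursions of Hausman et al. [5].

**Lemma 1.** *If $U$ has all moments, every polynomial $q(x,\sigma)$ has an unbiased estimator $\widehat q(W_1,W_2)$ that is a polynomial in $W_1$ and $|W_1-W_2|$.*

Indeed, $\mathrm E_{x,\sigma}(W_1^j|W_1-W_2|^k)$ equals $x^j\sigma^k\,\mathrm E|U_1-U_2|^k$ plus a polynomial of lower degree in $x$. The lemma follows by induction on $j$.

Two replicates therefore determine $\mathrm E\{\varphi(Y,\mathbf Z)q(X,S)\}$ for every bounded $\varphi$ and polynomial $q$, and hence the law of $(Y,X,\mathbf Z,S)$. Thus $\boldsymbol\beta$ is identifiable whenever it is identifiable without measurement error. The differences found below concern only the attainable accuracy.

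### 2.3. The singularity index

For piecewise smooth $f$, define
$$a(u)=\min\{k\ge1:f^{(k-1)}(u+)\ne f^{(k-1)}(u-)\},\qquad \min\emptyset=\infty.$$
We call $u$ *singular of order* $a(u)$ if $a(u)<\infty$. A jump has order one and a kink has order two. The characteristic function decays like $|t|^{-\kappa_0}$, apart from oscillation, where $\kappa_0=\min_u a(u)$. The index relevant to model (1) is
$$\kappa=\min\Big[a(0),\ \min_{u\ne v}\{a(u)+a(v)\}\Big]. \tag{2}$$

**Table 1.** The two indices for some error laws, each centered at its mean.

| Error law | $\kappa_0$ | $\kappa$ |
|---|---|---|
| Laplace; symmetric triangular | 2 | 2 |
| Uniform; normal truncated on both sides | 1 | 2 |
| Epanechnikov | 2 | 4 |
| Huber's law (normal center, exponential tails) | 3 | 6 |
| Gamma with integer shape $k$ | $k$ | $\infty$ |
| Asymmetric Laplace | 2 | $\infty$ |
| Normal | $\infty$ | $\infty$ |

## 3. Methodology

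### 3.1. Scale-free corrections

We call $h$ a *scale-free correction* of $g:[0,1]\to\mathbb R$ if
$$\mathrm E_{x,\sigma}h(\mathbf W)=g(x)\ \text{ for all }(x,\sigma)\in K,\qquad \sup_K\mathrm E_{x,\sigma}h^2(\mathbf W)<\infty.$$

The idea behind (2) is as follows. Integrating by parts $a(u)$ times against $f$ evaluates a test function at $x+\sigma u$. When $u=0$, this point is $x$. Otherwise a second point $x+\sigma v$ is needed to separate $x$ from $\sigma$, and the two costs add. If there is no second point, averaging over $\sigma$ smooths the singularity away.

Integration by parts also produces unwanted terms, from the other singular points and from the smooth part of $f$. When there are at least two singular points, we make these terms small by weighting $W_1$ and $W_2$ with polynomials in $(W_j-x)/\sigma$. A Neumann series then removes them. The weights involve $(x,\sigma)$, but after clearing denominators they can be estimated without bias from $(W_3,W_4)$ by Lemma 1. Theorem 1 below gives the resulting linear map $\mathcal C$, and an approximate version $\mathcal C_\delta$ for densities singular only at the origin.

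### 3.2. Estimator of the regression parameter

Let $\boldsymbol\psi(y,x,\mathbf z,\boldsymbol\beta)\in\mathbb R^p$ be the error-free score, or another unbiased estimating function, of smoothness $s$ in $x$. Let $\mathcal B$ be the parameter set, and suppose $\kappa<\infty$.

**Algorithm**

1. If $s>\kappa$, put $\boldsymbol\psi_n=\boldsymbol\psi$. If $s<\kappa$, extend $\boldsymbol\psi$ in $x$ by a bounded linear extension operator. Obtain $\boldsymbol\psi_n$ by convolution with a $C_c^\infty$ kernel of order greater than $s$, at bandwidth $b_n=n^{-1/(2\kappa)}$.
2. Put $\boldsymbol\psi^c(y,\mathbf w,\mathbf z,\boldsymbol\beta)=\mathcal C\{\boldsymbol\psi_n(y,\cdot,\mathbf z,\boldsymbol\beta)\}(\mathbf w)$. Use $\mathcal C_{1/n}$ in place of $\mathcal C$ if the origin is the only singular point.
3. Let $\widehat{\boldsymbol\beta}_n$ minimize over $\mathcal B$ the norm of $\boldsymbol\Psi_n(\boldsymbol\beta)=n^{-1}\sum_i\boldsymbol\psi^c(Y_i,\mathbf W_i,\mathbf Z_i,\boldsymbol\beta)$.

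The procedure needs neither an estimate of $\sigma$ nor a working model for $X$.

## 4. Asymptotic properties

We use the following conditions. Condition (C2) is needed only for the lower bounds.

(C1) $\mathrm EU=0$, and $f$ is infinitely differentiable outside a finite set. The density and all its derivatives have finite one-sided limits everywhere and decay faster than any power at infinity.

(C2) The support of $f$ is an interval, and $f$ is bounded away from zero on compact subsets of its interior. At each unbounded end, $f$ is eventually monotone and $|u|^Nf^{(k)}(u)=O\{f(\theta u)\}$ for all $k,N\ge0$ and $\theta\in(0,1)$.

(C3) $\mathcal B$ is a closed ball and $s>0$ is not an integer. The map $\boldsymbol\beta\mapsto\boldsymbol\psi(y,\cdot,\mathbf z,\boldsymbol\beta)\in C^s$ is $p+2$ times continuously differentiable. The map and these derivatives have norm at most $M(y,\mathbf z)$, where $\mathrm EM^2(Y,\mathbf Z)\le M_0$.

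(C4) The true value $\boldsymbol\beta_0$ lies in $\mathcal B$. The function $\boldsymbol\Psi(\boldsymbol\beta)=\mathrm E\boldsymbol\psi(Y,X,\mathbf Z,\boldsymbol\beta)$ vanishes at $\boldsymbol\beta_0$ and satisfies $|\boldsymbol\Psi(\boldsymbol\beta)|\ge c_0|\boldsymbol\beta-\boldsymbol\beta_0|$ on $\mathcal B$, with $c_0>0$.

**Remark 1.** All laws in Table 1 satisfy (C1) and (C2). The linear and quadratic logistic scores used in [8] satisfy (C3), for every noninteger $s$, and (C4), provided $\mathbf Z$ is bounded and the regressors are not collinear.

The first two theorems concern the corrections themselves. The two cases of Theorem 1 cover all densities satisfying (C1) with $\kappa<\infty$.

**Theorem 1.** *Assume (C1) and $m\ge4$.*

*(i) If $f$ has at least two singular points, there is a linear map $\mathcal C$ on $H^\kappa$ such that $\mathcal Cg$ is a scale-free correction of $g$ and $\|\mathcal Cg\|_K\le C\|g\|_{H^\kappa}$.*

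*(ii) If the origin is the only singular point, then for each $\varepsilon>0$ there are linear maps $\mathcal C_\delta$, $0<\delta\le1$, on $H^\kappa$ such that*
$$\sup_K|\mathrm E_{x,\sigma}\mathcal C_\delta g-g(x)|\le C_\varepsilon\delta\|g\|_{H^\kappa},\qquad \|\mathcal C_\delta g\|_K\le C_\varepsilon\delta^{-\varepsilon}\|g\|_{H^\kappa}.$$

**Theorem 2.** *Assume (C1) and (C2), and let $m\ge1$. If $g$ has a scale-free correction, then $g\in H^k_{\rm loc}(0,1)$ for every integer $0\le k\le\kappa$.*

Under (C2), the smoothness in Theorem 1(i) is thus necessary as well as sufficient, apart from behavior at the ends of $[0,1]$. We now turn to regression.

**Theorem 3.** *Assume (C1), (C3), (C4) and $m\ge4$. If $f$ has at least two singular points, then*
$$\mathrm E|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0|^2\le Cn^{-\min(1,s/\kappa)}, \tag{3}$$
*where $C$ depends on the law of $(Y,X,\mathbf Z,S)$ only through $M_0$ and $c_0$. If in addition $s>\kappa$ and $\boldsymbol\beta_0$ is interior to $\mathcal B$, then*
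$$\sqrt n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0)\rightsquigarrow\mathcal N\big[\mathbf 0,\ \mathbf Q^{-1}\mathrm{var}\{\boldsymbol\psi^c(Y,\mathbf W,\mathbf Z,\boldsymbol\beta_0)\}(\mathbf Q^{-1})^\top\big],$$
*where $\mathbf Q=\partial\boldsymbol\Psi(\boldsymbol\beta_0)/\partial\boldsymbol\beta^\top$. If instead the origin is the only singular point, (3) holds with an extra factor $n^{2\varepsilon}$, where $\varepsilon>0$ is the value chosen in Theorem 1(ii).*

For the lower bounds, consider the binary regression
$$\Pr(Y=1\mid X)=1/2+\beta\zeta(X)+\omega(X),\qquad|\beta|\le1/8, \tag{4}$$
with known functions satisfying $0\le\zeta\le1$, $\zeta\not\equiv0$ and $|\omega|\le1/8$. Let $R_n(\sigma)$ be the minimax mean squared error for $\beta$ when $S=\sigma(X)$, the function $\sigma$ is *known*, and $X$ has an unknown density with values in $[1/2,2]$. If $\zeta,\omega\in C^s$, the function $\psi=y-1/2-\beta\zeta(x)-\omega(x)$ satisfies (C3) and (C4) uniformly over this model.

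**Theorem 4.** *Assume (C1) and (C2), and fix $m\ge1$. Let $\Sigma$ be the set of infinitely differentiable functions from $[0,1]$ to $[\sigma_-,\sigma_+]$.*

*(i) If $0<s<\kappa<\infty$ and $s$ is not an integer, there are $\zeta\in C^\infty$, $\omega\in C^s$ and $c>0$ such that $\sup_{\sigma\in\Sigma}R_n(\sigma)\ge cn^{-s/\kappa}$ for all $n$.*

*(ii) If $\kappa=\infty$, there are $\zeta,\omega\in C^\infty$ such that $n^\varepsilon\sup_{\sigma\in\Sigma}R_n(\sigma)\to\infty$ for every $\varepsilon>0$.*

**Remark 2.** The estimator in Theorem 4 is given $\sigma$, so the loss comes from heteroscedasticity itself. For example, let $U+1$ be standard exponential. If $\sigma$ is a known constant, then $g(W_1+\sigma)-\sigma g'(W_1+\sigma)$ is unbiased for $g(x)$, and the proof of Theorem 3 gives the root-$n$ rate whenever $s>1$. If $\sigma$ may vary, Theorem 4(ii) applies.

**Remark 3.** For Laplace errors, the factor $n^{2\varepsilon}$ is unnecessary. Combining the identity used in [6] with an unbiased variance estimate gives the exact correction $g(W_1)-(W_2-W_3)^2g''(W_1)/4$.

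## 5. The case of two replicates

Exact correction remains possible with two replicates for a large class of errors. However, (2) need no longer give the required smoothness.

**Theorem 5.** *Let $m=2$.*

*(i) Assume (C1), and suppose that $f$ vanishes outside a bounded interval whose endpoints are singular. Then the conclusion of Theorem 1(i) holds with $\kappa$ replaced by a finite integer $k=k(f,K)$. Under (C3) and (C4), the bound (3) and the normal limit in Theorem 3 hold with the same replacement.*

*(ii) Let $f(u)=(1-|u|)_+$, so that $\kappa=2$. If $\sigma_+<2\sigma_-$, every $g\in H^2$ has a scale-free correction. If $\sigma_+>2\sigma_-$ and $\sigma_-<1/2$, every $g\in H^4$ has one, and every $g$ that has one belongs to $H^4_{\rm loc}(\sigma_-,1-\sigma_-)$.*

For the errors in part (i), the logistic models of Remark 1 can therefore be estimated at the root-$n$ rate from two replicates, without any smoothness of $\sigma$. Part (ii) shows that Theorem 1(i) is false for $m=2$.

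## 6. Discussion

Under (C1) and (C2), with at least four replicates, uniform polynomial rates are available in every regular, infinitely differentiable model exactly when the error density is singular at its mean or at two points.

The least favorable variance functions in Theorem 4 oscillate more rapidly as $n$ grows. The theorem therefore does not contradict the pointwise result of [8], and it does not give the minimax rate over a fixed Hölder ball of variance functions. The upper bounds apply to every such ball.

We do not know whether three replicates suffice in Theorem 1, or whether the factor $n^{2\varepsilon}$ can always be removed. Singularities of fractional order are not covered. We make no claim about semiparametric efficiency or finite-sample performance.

## Appendix

Functions in $H^k$ are extended to $H^k(\mathbb R)$ by a fixed bounded linear operator.

### A.1. Proof of Theorem 1(i)

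**Lemma 2.** *Assume (C1), and let $u$ be singular of order $a$. For any integer $N\ge0$ and any $R,\eta>0$, there are polynomials $P,P_0$ and a function $\rho\in C^N(\mathbb R)$ such that $\|\rho\|_{L^2(-R,R)}\le\eta$ and*
$$\mathrm E\{(-1)^aP(U)\varphi^{(a)}(U)+P_0(U)\varphi(U)\}=\varphi(u)+\int\rho\varphi\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R).$$

*Proof.* The right Taylor series of $f$ at $u$ minus the left one is $(t-u)^{a-1}D(t)$, where $D$ is a formal series with nonzero constant term. By Hermite interpolation, choose $P$ equal to $1/\{(a-1)!D\}$ modulo $(t-u)^{N+a+1}$, and divisible by $(t-v)^{N+a+1}$ for every other singular point $v$. Then
$$Pf-(t-u)_+^{a-1}/(a-1)!\in C^{N+a}(\mathbb R),$$
where $t_+^0=\mathbf 1(t>0)$. Hence $(Pf)^{(a)}=\delta_u+\rho_0$ in the sense of distributions, with $\rho_0\in C^N$. The derivatives of a smooth function vanish almost everywhere on its zero set, so $\rho_0=0$ almost everywhere on $\{f=0\}$.

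Let $\Pi(t)=\prod_v(t-v)^{N+1}$, with the product over all singular points. For polynomials $Q$, the functions $Q\Pi f$ belong to $C^N$. They are dense in $L^2((-R,R)\cap\{f>0\})$, because a function $\varphi$ orthogonal to all of them has $\varphi\Pi f=0$ by the Weierstrass theorem. Choose $P_0=Q\Pi$ so that $\rho=\rho_0+P_0f$ has norm at most $\eta$. □

*Step 1: an identity.* Choose singular points $u\ne v$, of orders $a$ and $b$, such that either $a+b=\kappa$, or $u=0$ and $a=\kappa$. Use $A=x+\sigma u$ and $B=x+\sigma v$ as coordinates for $(x,\sigma)$. Fix a smooth function $\theta(A,B)$ that equals one on $K$ and has compact support $\Omega\subset\{\sigma>0\}$.

Let $\mathcal H$ consist of the functions $G$ on $\mathbb R^2$ that are supported in $\Omega$ and satisfy $\partial_1^j\partial_2^kG\in L^2$ for $0\le j\le a$ and $0\le k\le b$. These functions are continuous, and $\sup|G|\le C\|\partial_1\partial_2G\|_2$.

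Let $R$ bound $|w_i-x|/\sigma$, $i=1,2$, for $(A,B)\in\Omega$ and $(w_1,w_2)\in\Omega$. Apply Lemma 2 with $N=a+b$ and $\eta\le1$. This gives $(P,P_0,\rho)$ at $u$ and $(\widetilde P,\widetilde P_0,\widetilde\rho)$ at $v$. Put
$$\mathcal D_1=(-\sigma)^aP\Big(\frac{w_1-x}\sigma\Big)\partial_1^a+P_0\Big(\frac{w_1-x}\sigma\Big),\qquad r(w)=\frac1\sigma\,\rho\Big(\frac{w-x}\sigma\Big).$$
Define $\mathcal D_2$, acting on $w_2$, and $\widetilde r$ in the same way from $v$. Applying the lemma in each variable gives
$$\mathrm E_{x,\sigma}\mathcal D_1\mathcal D_2G(W_1,W_2)=G(A,B)+\mathcal RG(A,B), \tag{A.1}$$
where
$$\mathcal RG(A,B)=\int r(w_1)G(w_1,B)\,dw_1+\int\widetilde r(w_2)G(A,w_2)\,dw_2+\iint r(w_1)\widetilde r(w_2)G(w_1,w_2)\,dw_1dw_2.$$
This holds for smooth $G$. Since $f$ is bounded, it extends to $\mathcal H$ by mollification.

*Step 2: inversion.* For $\lambda\ge1$, equip $\mathcal H$ with the complete norm
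$$\|G\|_\lambda=\sum_{j\le a,\,k\le b}\lambda^{-j-k}\|\partial_1^j\partial_2^kG\|_2.$$
Expand $\partial_A^j\partial_B^k(\theta\mathcal RG)$ by the product rule. By the Cauchy–Schwarz inequality, a term in which all $j+k$ derivatives fall on $G$ has $L^2$ norm at most $C\eta\|\partial_1^j\partial_2^kG\|_2$. Here $C$ depends only on $\theta$.

Since $\rho,\widetilde\rho\in C^{a+b}$, every other term has norm at most $C_\eta\|\partial_1^{j'}\partial_2^{k'}G\|_2$, with $j'\le j$, $k'\le k$ and $j'+k'<j+k$. Thus $\theta\mathcal R$ maps $\mathcal H$ into itself with norm at most $C\eta+C_\eta/\lambda$. Choose first $\eta$ and then $\lambda$ so that this is below $1/2$. Then $I+\theta\mathcal R$ has a bounded inverse.

*Step 3: the correction.* Choose an integer $d$ for which $\sigma^d\mathcal D_1\mathcal D_2$ has coefficients polynomial in $(x,\sigma,w_1,w_2)$. The function $F=\theta\sigma^{-d}g(x)$ satisfies $\|F\|_\lambda\le C\|g\|_{H^\kappa}$. Indeed, at most $a+b$ derivatives fall on $g$. When $u=0$ we have $x=A$, so at most $a$ do.

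Put $G=(I+\theta\mathcal R)^{-1}F$. By (A.1), $\sigma^d\mathcal D_1\mathcal D_2G(W_1,W_2)$ has mean $g(x)$ on $K$. This expression is a finite sum $\sum_lq_l(x,\sigma)G_l(W_1,W_2)$, with fixed polynomials $q_l$ and $\|G_l\|_2\le C\|g\|_{H^\kappa}$. Using Lemma 1, define
$$\mathcal Cg(\mathbf w)=\sum_l\widehat q_l(w_3,w_4)G_l(w_1,w_2).$$
It has mean $g(x)$ by independence. The norm bound follows because $\sup_KL_{x,\sigma}(\mathbf w)\le C_N\prod_j(1+|w_j|)^{-N}$ for every $N$. □

### A.2. Proof of Theorem 1(ii)

Let $a=\kappa$ and $\phi(t)=\mathrm Ee^{itU}$. Integration by parts gives an asymptotic expansion $\phi(t)\sim\sum_{j\ge a}c_jt^{-j}$ as $|t|\to\infty$, with $c_a\ne0$.

*Step 1: powers of $\sigma$.* Fix an integer $k$ and $\varepsilon'>0$. We construct functions $T_k$, depending on $\eta\in(0,1]$, such that
$$\sup_K|\mathrm E_{x,\sigma}T_k(W_3-W_4)-\sigma^k|\le C\eta,\qquad |T_k(z)|\le C\eta^{-\varepsilon'}(1+|z|)^{|k|}. \tag{A.2}$$
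For $k\ge0$, take a multiple of $|z|^k$.

Let $k=-l<0$ and $N>l$. The operation $F(t)\mapsto F(t)-2^jF(2t)$ removes the power $t^{-j}$ from an asymptotic expansion. Apply it to $|\phi|^2$ successively for $j=1,\ldots,N$. The result is
$$\Theta(t)=\sum_{j=0}^Nb_j|\phi(2^jt)|^2=O(t^{-N-1}),\qquad \Theta(0)=\prod_{j=1}^N(1-2^j)\ne0.$$
Its Mellin transform $\mathcal M(z)=\int_0^\infty t^{z-1}\Theta(t)\,dt$ is therefore analytic and not identically zero on $0<\operatorname{Re}z<N+1$. Let $r\ge0$ be the order of its zero at $l$. Differentiating $\sigma^{-z}\mathcal M(z)$ exactly $r$ times at $z=l$ gives
$$\int_0^\infty t^{l-1}(\ln t)^r\Theta(\sigma t)\,dt=\sigma^{-l}\mathcal M^{(r)}(l).$$

For $\Lambda\ge1$, put
$$T_k(z)=\frac1{\mathcal M^{(r)}(l)}\int_0^\Lambda t^{l-1}(\ln t)^r\sum_jb_j\cos(2^jtz)\,dt.$$
Since $\mathrm E_{x,\sigma}\cos\{t(W_3-W_4)\}=|\phi(\sigma t)|^2$, the bias is $O(\Lambda^{l-N})$. Also $|T_k|\le C\Lambda^{l+1}$. Taking $N$ large and $\Lambda=\eta^{-1/(N-l)}$ proves (A.2).

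*Step 2: the correction.* We split each frequency between two replicates, a device related to that used in [10] to avoid zeros of $\phi$. Take a new integer $N\ge\max(2a,4a/\varepsilon)$. Inverting the expansion of $\phi$ gives a Laurent polynomial $P$, with highest power $t^a$, such that $|P(t)\phi(t)-1|\le C|t|^{-N}$ for $|t|\ge\sigma_-$.

Write $g(x)=\int\widehat g(\xi)e^{i\xi x}d\xi$, and set
$$\Lambda=\delta^{-1/N},\qquad \xi_2=-\Lambda\operatorname{sgn}\xi,\qquad \xi_1=\xi-\xi_2.$$
Both $|\xi_1|$ and $|\xi_2|$ are at least $\Lambda$. Collecting powers of $\sigma$ gives a finite sum
$$\int\widehat g(\xi)P(\sigma\xi_1)P(\sigma\xi_2)e^{i\xi_1w_1+i\xi_2w_2}\,d\xi=\sum_k\sigma^kG_k(w_1,w_2),$$
where the integral is understood in $L^2(dw_1)$. Plancherel's theorem yields $\sup_{w_2}\|G_k(\cdot,w_2)\|_2\le C\Lambda^{2a}\|g\|_{H^a}$. The mean of this sum at $(W_1,W_2)$ is
$$\int\widehat g(\xi)e^{i\xi x}(P\phi)(\sigma\xi_1)(P\phi)(\sigma\xi_2)\,d\xi=g(x)+O(\Lambda^{-N}\|\widehat g\|_1),$$
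and $\|\widehat g\|_1\le C\|g\|_{H^1}$.

Use (A.2) with $\eta=\delta^2$ and $\varepsilon'=\varepsilon/4$, and define
$$\mathcal C_\delta g(\mathbf w)=\operatorname{Re}\sum_kT_k(w_3-w_4)G_k(w_1,w_2).$$
Its bias is at most $C(\delta+\delta^2\Lambda^{2a})\|g\|_{H^a}$, and its norm is at most $C\delta^{-\varepsilon/2}\Lambda^{2a}\|g\|_{H^a}$. The choice of $N$ gives both claims. □

### A.3. Proof of Theorem 2

Fix a smooth probability density $\tau$ with compact support in $(\sigma_-,\sigma_+)$. Let $I,I'\subset[0,1]$ be disjoint closed intervals of positive length. Let $\zeta$ be smooth, with support in the interior of $I$. Define
$$L_*=\int_{I'}L_{x,\sigma_+}\,dx,\qquad \mathcal Qb=\iint b(x)\zeta(x)\tau(\sigma)L_{x,\sigma}\,d\sigma\,dx,\qquad \|q\|_*^2=\int q^2/L_*,$$
with $0/0=0$.

**Lemma 3.** *Assume (C1) and (C2). There is $\delta_0>0$ such that, whenever $I\cup I'$ has diameter at most $\delta_0$,*
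$$|\mathcal Qb|\le C\|b\|_\infty L_*,\qquad \|\mathcal Q\varphi^{(k)}\|_*\le C_k\|\varphi\|_{L^2(I)}$$
*for all bounded $b$, all smooth $\varphi$ and all integers $0\le k\le\kappa$.*

*Proof. Step 1: domination.* On the support of $\tau$, the ratio $\theta=\sigma/\sigma_+$ lies in an interval $[\theta_0,\theta_1]\subset(0,1)$. We claim that there is $t_0>0$ such that, for every $N$,
$$(1+|u|)^N\max_{j\le N}|f^{(j)}(u)|\le C_Nf(\theta u+t) \tag{A.3}$$
for nonsingular $u$, $\theta\in[\theta_0,\theta_1]$ and $|t|\le t_0$.

The left side vanishes outside the support of $f$. Since $\mathrm EU=0$, the endpoints $l,r$ of the support satisfy $-\infty\le l<0<r\le\infty$. Take $t_0<(1-\theta_1)\min(|l|,r,1)$. For $u$ in a bounded part of the support, $\theta u+t$ stays in a compact subset of the interior, so (A.3) holds. For large $|u|$, monotonicity gives $f(\theta u+t)\ge f\{(1+\theta_1)u/2\}$, and the tail condition applies. This proves the claim.

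Put $\delta_0=\sigma_+t_0$. For fixed $\mathbf w$, the function $\zeta(x)\tau(\sigma)L_{x,\sigma}(\mathbf w)$ is smooth in $(x,\sigma)$ away from the lines
$$x+\sigma u=w_j,\qquad u\text{ singular},\quad j\le m. \tag{A.4}$$
Apply (A.3) at the points $(w_j-x)/\sigma$, with $t=(x-x')/\sigma_+$, and average over $x'\in I'$. Away from the lines, each partial derivative of $\zeta\tau L_{x,\sigma}(\mathbf w)$ is then bounded by a constant times $L_*(\mathbf w)$. In particular, the first assertion holds.

*Step 2: piecewise bounds.* Let $H_{\mathbf w}(x)=\int\zeta(x)\tau(\sigma)L_{x,\sigma}(\mathbf w)\,d\sigma$. Call $x$ a break point if it equals some $w_j$ or is the abscissa $(vw_j-uw_{j'})/(v-u)$ of a crossing of two lines. The break points are the values of a fixed finite family of linear forms $\ell$, each satisfying $\ell(\mathbf w+x\mathbf 1)=\ell(\mathbf w)+x$.

Between consecutive break points, $H_{\mathbf w}$ is a sum of boundedly many integrals of smooth functions. Their limits are affine in $x$, with slopes in a fixed finite set. Leibniz's rule and Step 1 give $|H_{\mathbf w}^{(k)}|\le C_kL_*(\mathbf w)$ there, for every $k$.

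*Step 3: continuity across break points.* Suppose $\kappa\ge2$. We show that $H_{\mathbf w}\in C^{\kappa-2}$ for almost every $\mathbf w$, meaning $C^\infty$ if $\kappa=\infty$.

Lines with the same $j$ meet only at $\sigma=0$. If three lines with distinct indices meet, the corresponding three coordinates of $\mathbf w$ satisfy a nontrivial linear equation. So, for almost every $\mathbf w$, the lines are distinct and no three meet in $\{\sigma>0\}$.

Near a singular point $u$, we can write $f(t)=f_1(t)+(t-u)_+^{a(u)-1}f_2(t)$ with $f_1,f_2$ smooth. By a partition of unity, the integrand defining $H_{\mathbf w}$ is therefore a finite sum of terms of the following kind. Each is a $C_c^\infty$ function of $(x,\sigma)$ times at most two factors $(w_j-x-\sigma u)_+^{a(u)-1}$, with distinct values of $u$. There are three cases.

- With no factor, the integral over $\sigma$ is smooth in $x$. The same is true with one factor having $u\ne0$, as the substitution $t=w_j-x-\sigma u$ shows.
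- A factor with $u=0$ can be taken outside the integral. By the first case, the result is in $C^{a(0)-2}$.
- With two factors having $u,v\ne0$, the same substitution gives
$$\int F(x,t)\,t_+^{a(u)-1}(\alpha t+\gamma x+c)_+^{a(v)-1}\,dt,\qquad\alpha\ne0,\quad F\in C_c^\infty.$$
Differentiate $a(v)-1$ times in $x$. Then take $\alpha t+\gamma x+c$ as the integration variable and differentiate $a(u)-1$ more times. All exponents stay nonnegative, so the resulting integrals are continuous. This term is in $C^{a(u)+a(v)-2}$.

By (2), $H_{\mathbf w}\in C^{\kappa-2}$.

*Step 4: integration by parts.* Integrate $\mathcal Q\varphi^{(k)}(\mathbf w)=\int\varphi^{(k)}H_{\mathbf w}$ by parts $k\le\kappa$ times. Boundary terms arise only in the last step, from the jumps of $H_{\mathbf w}^{(k-1)}$. Hence
$$|\mathcal Q\varphi^{(k)}(\mathbf w)|\le C_kL_*(\mathbf w)\Big[\|\varphi\|_{L^1(I)}+\sum_\ell|(\varphi\mathbf 1_I)\{\ell(\mathbf w)\}|\Big].$$
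Under $L_{x,\sigma_+}$, the variable $\ell(\mathbf W)$ is $x$ plus a variable whose law does not involve $x$. Integrating over $x\in I'$ therefore gives
$$\int(\varphi\mathbf 1_I)^2\{\ell(\mathbf w)\}L_*(\mathbf w)\,d\mathbf w\le\|\varphi\|^2_{L^2(I)}.$$
The second assertion follows. □

To prove Theorem 2, let $h$ be a scale-free correction of $g$. Given $x_0\in(0,1)$, choose $I$, $I'$ and $\zeta$ as in Lemma 3, with $\zeta=1$ near $x_0$. For all smooth $\varphi$,
$$\Big|\int g\zeta\varphi^{(k)}\Big|=\Big|\int h\,\mathcal Q\varphi^{(k)}\Big|\le\Big(\int h^2L_*\Big)^{1/2}C_k\|\varphi\|_{L^2(I)}.$$
The $k$th weak derivative of the bounded function $g\zeta$ is thus in $L^2$. □

### A.4. Proof of Theorem 3

Put $v_n=1$ if $s>\kappa$ and $v_n=b_n^{s-\kappa}$ otherwise, so that $v_n^2/n=n^{-\min(1,s/\kappa)}$. If $g_n$ is obtained from $g\in C^s$ by step 1 of the algorithm, the usual kernel estimates give
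$$\|g_n\|_{H^\kappa}\le Cv_n\|g\|_{C^s},\qquad \|g_n-g\|_\infty\le Cn^{-1/2}v_n\|g\|_{C^s}. \tag{A.5}$$

Suppose first that there are at least two singular points. The map $\mathcal C$ is bounded and linear into a weighted $L^2$ space, so it commutes with differentiation in $\boldsymbol\beta$. By Fubini's theorem, we may take a jointly measurable version of $\boldsymbol\psi^c$ whose paths in $\boldsymbol\beta$ lie in $H^{p+2}(\mathcal B)$.

Conditioning on $(Y,X,\mathbf Z,S)$ and using (A.5) shows that every $\boldsymbol\beta$-derivative of $\boldsymbol\psi^c$ of order at most $p+2$ has second moment at most $Cv_n^2$. The embedding $H^{p+2}(\mathcal B)\subset C^1(\mathcal B)$ then gives
$$\mathrm E\|\boldsymbol\Psi_n-\mathrm E\boldsymbol\Psi_n\|^2_{C^1(\mathcal B)}\le Cv_n^2/n. \tag{A.6}$$
Unbiasedness of $\mathcal C$ and (A.5) give $\sup_{\mathcal B}|\mathrm E\boldsymbol\Psi_n-\boldsymbol\Psi|\le Cn^{-1/2}v_n$. Since $|\boldsymbol\Psi_n(\widehat{\boldsymbol\beta}_n)|\le|\boldsymbol\Psi_n(\boldsymbol\beta_0)|$, condition (C4) implies
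$$c_0|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0|\le2\sup_{\mathcal B}|\boldsymbol\Psi_n-\boldsymbol\Psi|.$$
This proves (3).

With $\mathcal C_{1/n}$, the right side of (A.6) gains a factor $n^{2\varepsilon}$ and the bias gains a term $Cv_n/n$. This proves the last assertion of the theorem.

In the setting of the normal limit, $\boldsymbol\psi^c$ does not depend on $n$ and has mean $\boldsymbol\Psi$. Condition (C4) makes $\mathbf Q$ nonsingular. By (A.6) and consistency, with probability tending to one $\widehat{\boldsymbol\beta}_n$ is an interior minimizer of $|\boldsymbol\Psi_n|^2$ at which the Jacobian is nonsingular. It is then a root of $\boldsymbol\Psi_n$. Expansion about $\boldsymbol\beta_0$ gives
$$\sqrt n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0)=-\mathbf Q^{-1}\sqrt n\,\boldsymbol\Psi_n(\boldsymbol\beta_0)+o_p(1),$$
and the central limit theorem applies. □

### A.5. Proof of Theorem 4

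Fix $\tau$, $I$, $I'$ and $\zeta$ as in Lemma 3, with $0\le\zeta\le1$ and $\zeta\not\equiv0$. Let
$$\omega(x)=\sum_{j\ge1}c_j\cos(2^jx),\qquad c_j>0,\qquad\sum_jc_j\le1/8.$$

*Step 1: a random scale.* Given $(X,Y)$, let $S$ have density $\tau$ if $X\in I$, and let $S=\sigma_+$ otherwise. For $k\ge1$, put
$$b(x)=\frac{\cos(2^kx)-\gamma}4,\qquad \gamma=\frac{\int\zeta(x)\cos(2^kx)\,dx}{\int\zeta}.$$
Then $|b|\le1/2$, $\int\zeta b=0$ and $|\gamma|\le C_N2^{-kN}$ for every $N$. Compare the hypotheses
$$P_0:\ f_X=1,\ \beta=c_k/8,\qquad\qquad P_1:\ f_X=1+\zeta b,\ \beta=0.$$

The densities of $(Y,\mathbf W)$ differ by $\mathcal Qe_+$ at $y=1$ and by $\mathcal Qe_-$ at $y=0$, where
$$e_\pm=b/2\pm(\omega b-c_k/8).$$
The constant term of $\omega(x)\cos(2^kx)/4$ is exactly $c_k/8$. Thus $e_\pm$ is the sum of a function bounded by $|\gamma|$ and a cosine series. The frequencies of this series are at least $2^{k-1}$, and its coefficients have absolute sum at most one.

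Lemma 3 gives $\|\mathcal Q\cos(\xi\,\cdot)\|_*\le C_N\xi^{-N}$ for integers $1\le N\le\kappa$. The density under $P_0$ is at least $L_*/4$ for each $y$. Consequently
$$\chi^2(P_1,P_0)\le D_N2^{-2kN}\qquad\text{for all integers }1\le N\le\kappa, \tag{A.7}$$
where $D_N$ depends on neither $k$ nor the sequence $(c_j)$. If the right side is at most $1/(4n)$, the laws of $n$ observations are within total variation distance $(e^{1/4}-1)^{1/2}/2<1/3$.

*Step 2: a variance function.* Divide $I$ into $J$ equal cells. On each cell, let $\sigma(x)$ be the quantile function of $\tau$, evaluated at the relative position of $x$ in the cell. Put $\sigma=\sigma_+$ outside $I$.

The map $(x,\sigma)\mapsto L_{x,\sigma}$ is uniformly continuous from $K$ to $L^1$. The functions $f_X$, $\zeta$ and $\omega$ are also uniformly continuous. Hence, under each hypothesis, the law of $(Y,\mathbf W)$ with $S=\sigma(X)$ converges in total variation to the law in Step 1 as $J\to\infty$. By dominated convergence, a sufficiently fine mollification of $\sigma$ changes these laws arbitrarily little.

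For $n$ and $k$ as at the end of Step 1, there is therefore a single $\sigma\in\Sigma$ under which the two sample laws are within distance $1/2$. Le Cam's two-point bound [18, Chapter 2] states that two parameter values at distance $\Delta$, whose sample laws are within total variation distance $t$, force a maximal mean squared error of at least $\Delta^2(1-t)/8$. Thus $\sup_\Sigma R_n(\sigma)\ge c\,c_k^2$.

*Step 3: the coefficients.* For (i), take $c_j=c2^{-js}$ with $c$ small. Then $\omega$ is a Weierstrass function of class $C^s$. The least $k$ with $D_\kappa2^{-2k\kappa}\le1/(4n)$ satisfies $c_k^2\ge c'n^{-s/\kappa}$.

For (ii), choose integers $\nu_j\uparrow\infty$ with $\nu_1=1$ and $\nu_{j+1}\le\nu_j+1$. Let them increase so slowly that $D_{\nu_j^2}\le D_12^j$. Then (A.7) gives $\chi^2(P_1,P_0)\le D_12^{-k\nu_k^2}$. Take $c_j=c2^{-j\nu_j}$, so that $\omega\in C^\infty$.

Let $k$ be the least integer with $2^{k\nu_k^2}\ge4D_1n$. Then $k\to\infty$ and, for large $n$,
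$$k\nu_k\le4(k-1)\nu_{k-1}\le4\log_2(4D_1n)/\nu_{k-1}=o(\ln n).$$
Hence $c_k^2=n^{-o(1)}$. □

### A.6. Proof of Theorem 5(i)

Let the interval be $[l,r]$, with endpoint orders $a$ and $b$. In the coordinates $A=x+\sigma l$ and $B=x+\sigma r$, the set $K$ lies in a triangle $\Delta=\{-R\le A<B\le R\}$.

For $h$ on $\Delta$, extended by zero, put $Th(A,B)=\mathrm E_{x,\sigma}h(W_1,W_2)$. This uses $h$ only on $A\le w_1<w_2\le B$. Let $V_d^N$ consist of the functions in $H^N(\Delta)$ that vanish for $B-A\le d$. Differentiation under the expectation, together with boundedness of $f$, shows that $T$ is bounded on $V_d^N$ for $d>0$.

Choose $\gamma>1$ so that $(r-l)(1-\gamma^{-2})$ is smaller than every gap between singular points. Let $\Delta'=\Delta\cap\{B-A\le\gamma^2d\}$. If $h$ vanishes for $w_2-w_1\le d$, then on $\Delta'$ only the first and last smooth pieces of $f$ enter $Th$. So
$$Th(A,B)=\iint_{t_1,t_2\ge0}t_1^{a-1}t_2^{b-1}e(A,B,t_1,t_2)\,h(A+t_1,B-t_2)\,dt_1dt_2,$$
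where, for $B-A\ge d/2$, the function $e$ is smooth and $e(A,B,0,0)\ne0$. Differentiating and integrating by parts gives
$$(-\partial_A)^a\partial_B^bTh=e_0\,(h+\mathcal Vh).$$
Here $e_0=(a-1)!(b-1)!\,e(A,B,0,0)$. The term $\mathcal Vh$ is a sum of integrals of $h(A+t_1,B)$, $h(A,B-t_2)$ and $h(A+t_1,B-t_2)$ against smooth kernels, over nonnegative $t_1,t_2$.

Multiply each derivative in the $H^N(\Delta')$ norm by $\exp\{-\lambda(B-A)\}$. On functions vanishing for $B-A\le d$, Minkowski's inequality gives $\|\mathcal V\|=O(1/\lambda)$ in this norm. Thus $I+\mathcal V$ is invertible on that space.

Let $N\ge a+b+2$ and $F\in V_d^{N+a+b}$. We can now find $h\in H^N(\Delta')$, vanishing for $B-A\le d$, with $\partial_A^a\partial_B^b(Th-F)=0$. Since $Th-F$ vanishes for $B-A\le d$, integration along horizontal and vertical segments gives $Th=F$ on $\Delta'$.

Multiply $h$ by a smooth function of $B-A$ that equals one up to $\gamma d$ and vanishes near $\gamma^2d$. This gives $h_1\in V_d^N$ with $F-Th_1\in V_{\gamma d}^N$.

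Start with $d=(r-l)\sigma_-/2$ and with $F$ equal to $g(x)$ times a smooth cutoff that is one on $K$ and zero for $B-A\le d$. Repeat the construction on the residual. Each step costs $a+b$ derivatives and multiplies $d$ by $\gamma$. After finitely many steps $d>2R$, and the residual is zero.

The sum of the functions $h_1$ is the required correction. It depends linearly and boundedly on $g\in H^k$ for some finite $k$. The argument in A.4 uses only these properties of $\mathcal C$, which gives the last assertion. □

### A.7. Proof of Theorem 5(ii)

Put $c_{-1}=c_1=1$ and $c_0=-2$. If $h=\partial_1^2\partial_2^2\Phi$, integration by parts gives
$$\sigma^4\,\mathrm E_{x,\sigma}h=\sum_{i,j=-1}^1c_ic_j\Phi(x+i\sigma,x+j\sigma). \tag{A.8}$$

*Two derivatives suffice when $\sigma_+<2\sigma_-$.* Take $\Phi=g(w_1)\theta(w_2-w_1)$ with $\theta\in C_c^\infty(0,\infty)$. The right side of (A.8) is
$$-2\theta(\sigma)g(x)+\{\theta(2\sigma)-2\theta(\sigma)\}g(x-\sigma).$$
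The intervals $[\sigma_-,\sigma_+]$ and $[2\sigma_-,2\sigma_+]$ are disjoint. We may therefore prescribe $\theta(\sigma)=-\sigma^4/2$ and $\theta(2\sigma)=-\sigma^4$ for $\sigma\in[\sigma_-,\sigma_+]$. The resulting $h$ is unbiased, and it is square integrable when $g\in H^2$.

*Four derivatives always suffice.* Define $F(x-\sigma,x+\sigma)=\sigma^4g(x)\theta(\sigma)$, where now $\theta$ is smooth, vanishes for $\sigma\le\sigma_-/2$ and equals one for $\sigma\ge\sigma_-$. Set $\Phi(A,B)=0$ for $B-A\le\sigma_-$, and otherwise
$$\Phi(A,B)=F(A,B)+2\Phi\Big(A,\frac{A+B}2\Big)+2\Phi\Big(\frac{A+B}2,B\Big).$$
On bounded sets, $\Phi$ is a finite linear combination of compositions of $F$ with invertible linear maps. So $\Phi\in H^4_{\rm loc}(\mathbb R^2)$ when $g\in H^4$. The right side of (A.8) equals $\sigma^4g(x)$ on $K$.

*Four derivatives are necessary when $\sigma_+>2\sigma_-$.* Let $h$ be a correction of $g$. We may assume that $h$ is symmetric. Fix $t_0\in(\sigma_-,1-\sigma_-)$ and $\sigma'\in(2\sigma_-,\sigma_+)$. The density $L_{t_0,\sigma_+}$ is bounded below on $(t_0-\sigma',t_0+\sigma')^2$, so $h$ is square integrable there. Integrating twice in each variable from $t_0$ gives a symmetric $\Phi$ with $\partial_1^j\partial_2^k\Phi\in L^2$ for $j,k\le2$.

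Let $\tau$ be a smooth density supported in a sufficiently short interval just to the right of $\sigma_-$. For $t$ near $t_0$ and integers $|i|,|j|\le2$, put
$$\Phi_{ij}(t)=\int\tau(\sigma)\Phi(t+i\sigma,t+j\sigma)\,d\sigma.$$
If $i=j\ne0$, this function is smooth. If $i\ne j$ are both nonzero, then on $\Phi(t+i\sigma,t+j\sigma)$ we have
$$\partial_t=j^{-1}\partial_\sigma+(1-i/j)\partial_1=i^{-1}\partial_\sigma+(1-j/i)\partial_2.$$
Use each expression twice and move the $\sigma$-derivatives onto $\tau$. This shows that $\Phi_{ij}\in H^4$ near $t_0$.

Write $\equiv$ for equality modulo $H^4$ near $t_0$. Put $\mu=\int\sigma^4\tau(\sigma)\,d\sigma$ and $S_j=\Phi_{0,j}+\Phi_{0,-j}$. Apply (A.8) at $(t,\sigma)$, at $(t,2\sigma)$ and at $(t\pm\sigma,\sigma)$. Add the last two identities, and average all of them with respect to $\tau$. Since $\int\sigma^4\tau(\sigma)g(t\pm\sigma)\,d\sigma$ is smooth, we obtain
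$$\mu g\equiv4\Phi_{00}-4S_1,\qquad16\mu g\equiv4\Phi_{00}-4S_2,\qquad0\equiv2\Phi_{00}-4S_1+2S_2.$$
Subtracting the third relation and half of the second from the first gives $-7\mu g\equiv0$. Hence $g\in H^4$ near $t_0$. □
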